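# Randomized truncation on lattices: gapped paths preserve polynomial bond dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized truncation replaces a bipartite state by a random state of small Schmidt rank. We extend it to tensor networks with loops by sampling histories of the interactions in place of Schmidt vectors. This gives new bounds on the bond dimension of projected entangled-pair states (PEPS).

Our main result concerns bounded finite-range Hamiltonians on a box or torus of qudits, in any fixed dimension $d\ge2$. Suppose two of them are joined by a path of bounded speed with a constant gap above the ground space. Then some unitary carrying one ground space to the other is, up to inverse-polynomial error in operator norm, a tensor network of polynomial bond dimension. Polynomial PEPS approximations at one point of a gapped phase therefore imply such approximations at every point. For interacting systems in $d\ge3$, the best earlier general bound we know of is quasi-polynomial.

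We also treat two-body interactions on any graph with $m$ edges, where each term is a combination of product contractions of total weight at most $J$. The Gibbs state is within trace distance $\varepsilon$ of a mixture of PEPS of bond dimension $\lceil me^{2\beta J}/\varepsilon\rceil$. For bounded $J$, this gives polynomial PEPS for unique gapped ground states with a polynomially growing density of states.

## 1 Introduction

How large must the bonds of a tensor network be in order to describe a many-body state? For a single bond, the Schmidt coefficients give the answer. Harrow, Lowe and Witteveen [HLW25] showed that even here it pays to make random choices. They found the optimal mixtures of states of Schmidt rank $k$, whose error can be quadratically smaller than that of any single such state. They proposed applying this to every bond of a network, and pointed out that their guarantees do not cover a sequence of truncations.

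On a lattice with loops the difficulty is more basic. A single bond does not divide the system in two, so it has no Schmidt decomposition to truncate.

We give a randomized truncation that acts on all bonds at once and has a global error bound. It never looks at the state. It samples from an expansion of the process that produces the state. We apply it to a central question about PEPS: which gapped ground states can be approximated with polynomial bond dimension [CGP19]?

### 1.1 Simple example

Give two parties $M=2k$ qubits each. Let $H=\frac1M\sum_j X_j\otimes X_j$ and $v=e^{-iH}v_0$, where $v_0$ is the all-zero state. Then $M$ of the squared Schmidt coefficients of $v$ equal $\cos^{2M-2}(1/M)\sin^2(1/M)\ge 1/(16k^2)$. At least $k$ of these must be discarded, so every unit vector $w$ of Schmidt rank at most $k$ has
$$|\langle v,w\rangle|^2\le 1-\frac1{16k}.\tag{1}$$
Its trace distance from $v$ is at least $1/(4\sqrt k)$.

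Now draw a Poisson(1) number of independent uniform indices $j$, and set $u=e\prod(-iX_j\otimes X_j)\,v_0$. This is a product vector with norm $e$ and mean $v$. The average $\hat u$ of $k$ independent copies has Schmidt rank at most $k$. The matrix $\mathbb E\,\hat u\hat u^\dagger-vv^\dagger$ is positive semidefinite with trace $(e^2-1)/k$. After normalizing, we have a mixture with error $O(1/k)$.

Nothing in this procedure depends on what else the two parties interact with, so we can run it on every edge of a graph.

### 1.2 Overview of results

**Gapped phases.** Our main theorem says that moving within a phase costs only a polynomial factor in bond dimension. A PEPO is the operator version of a PEPS.

**Theorem 1.1 (Informal).** *Let $H(s)$ be a path of finite-range Hamiltonians on a box or torus of $N$ qudits in fixed dimension $d\ge2$, with bounded terms and derivatives and a constant gap above the ground space. For any inverse-polynomial $\varepsilon$, some unitary mapping the ground space of $H(0)$ onto that of $H(1)$ is within $\varepsilon$, in operator norm, of a PEPO of bond dimension $\mathrm{poly}(N)$.*

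The precise statement is Theorem 4.2. Only the gap of the full Hamiltonian is used, and the ground space may be degenerate. We obtain polynomial PEPS throughout the trivial phase, throughout every commuting-projector phase of polynomial degeneracy, and for states that join such a phase when stacked with a second layer (Section 5).

**Thermal states and dynamics.** For two-body interactions of strength $J$ on $m$ edges, Theorem 3.1 approximates the Gibbs state by a mixture of PEPS of bond dimension $\lceil me^{2\beta J}/\varepsilon\rceil$. The same holds for a product state evolved for time $t$, with $t$ in place of $\beta$. On-site terms and local dimensions are unrestricted.

For dynamics, the factor $m/\varepsilon$ is optimal, and a single PEPS can require order $m/\varepsilon^2$. So in this setting the quadratic advantage of [HLW25] survives truncating every bond.

Since $\beta$ does not enter the exponent of $m$, we can take $\beta=O(\log N)$. This gives polynomial PEPS for unique gapped ground states with polynomial density of states, with no path required (Corollary 3.2).

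### 1.3 Related work

**PEPS for thermal states.** Building on Hastings [Has06], Molnár, Schuch, Verstraete and Cirac [MSVC15] obtained bond dimension $(N/\varepsilon)^{O(\beta)}$. Under the density-of-states condition of [Has07], this gives $N^{O(\log N)}$ for ground states. One of their constructions lists the possible histories of each edge, and we sample from such a list. Stronger results are known for chains [KAA21, BCP26].

**PEPS for ground states.** A recent preprint [OAI26] proves polynomial bond dimension for all unique gapped ground states of nearest-neighbor Hamiltonians on an open square. It needs no path, but it rests on a two-dimensional area law. Its compression step uses a second-moment argument related to our Section 2. Cirac and Trivedi [CT26] obtain polynomial bond dimension for gapped free fermions in any dimension. Neither result covers general interacting systems in $d\ge3$.

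**Quasi-adiabatic continuation.** The unitary in Theorem 1.1 is the quasi-adiabatic flow of [HW05, BMNS12]. It preserves area laws [VMV13], but an area law alone does not guarantee an efficient description [GE16]. Approximating the flow by circuits of polylogarithmic depth, along the lines of [Osb07, HHKL18], gives quasi-polynomial bond dimension.

**Sampling and routing.** Unbiased truncation of tensor networks was proposed by Ferris [Fer15]. Poisson representations of spin systems are standard [AN94], and an $e^{O(Jt)}$ overhead for sampling interactions appears in circuit cutting [HL25]. Lemma 2.2 is a form of Hoeffding's variance formula [Hoe48]. Our block decomposition adapts [Osb06], and we use Taylor series as in [BCC+15]. Turning a network into a PEPS by routing its wires goes back at least to [BKE10].

### 1.4 Proof techniques and intuition

An evolution operator is an average over independent histories, one for each edge. We keep $k$ samples per edge and let the bond index select one of them. If we fix the histories on a set $S$ of edges and average over the others, the others sum back to an exact evolution. The variance therefore has one term for each $S$, whose size depends on $|S|$ but not on the size of the system.

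The quasi-adiabatic flow is harder, because its terms have radii up to $L\approx\log(N/\varepsilon)$. We can afford $O(L)$ qudits per bond, and simulating overlapping terms in place can exceed this budget. The proof has four steps.

1. We choose a filter for which terms of radius $r$ are suppressed both by a high power of $r$ and by $e^{-\gamma r^2/L}$.
2. We remove the short-range terms using a few layers of block unitaries.
3. The power-law decay makes the remaining terms so rare that one index can describe the history of a whole cell of polylogarithmic size. The Gaussian decay ensures that this history touches only $O(L^d)$ sites.
4. Any $O(L^d)$ sites can be connected to the rest of the cell with $O(L)$ wires per bond. We then lay out the history as a circuit, using the empty space in the cell.

### 1.5 Open questions

**General gapped Hamiltonians.** We do not prove that every gapped ground state in $d\ge3$ has a polynomial PEPS. By Corollary 4.3, it now suffices to treat one representative of each phase, possibly after stacking.

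**Exponents and contraction.** We have not optimized the exponent in Theorem 4.2, and its true dependence on the gap is open. We make no claim that the networks can be contracted efficiently.

### 1.6 Notation

All Hilbert spaces are finite-dimensional. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for Schatten norms, $T$ for trace distance, and $e_y$ for standard basis vectors.

A PEPO of bond dimension $k$ on a graph $(\Lambda,E)$ is an operator
$$\sum_{z\in[k]^E}\ \bigotimes_{x\in\Lambda}A_x\big((z_e)_{e\ni x}\big).$$
A PEPS is defined in the same way with vectors $A_x(\cdot)$, and need not be normalized. Bond dimensions multiply under products. Any operator on a connected set of $j$ qudits of dimension $q$ is a PEPO of bond dimension at most $q^{2j}$.

We set $N=|\Lambda|$ and $m=|E|$. On a lattice, $E$ consists of the nearest-neighbor edges, and $B(x,r)$ is the $\ell_\infty$ ball of radius $r$ around $x$.

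## 2 Sampling histories

Let $\mathcal C$ be a finite set. Its elements will be edges in Section 3 and large cells in Section 4. For each $c\in\mathcal C$, take a measure $\nu_c$ of finite mass $\lambda_c$ on a set of labels $a$. Also take a measurable family of operators $O_c(s,a)$ of norm at most one, where $s\in[0,1]$. Fix an operator $G_0$, and let $X$ be the value at $s=1$ of the solution to
$$X'(s)=\Big(G_0+\sum_cG_c(s)\Big)X(s),\qquad X(0)=I,\qquad G_c(s)=\int O_c(s,a)\,\nu_c(da).\tag{2}$$

The *history* $\omega_c$ is a Poisson process of intensity $ds\otimes\nu_c$, and different histories are independent. Their points are called *events*. If the events of $\omega=(\omega_c)_c$ have times $s_1<\dots<s_j$ and operators $O_1,\dots,O_j$, put
$$Y(\omega)=e^{(1-s_j)G_0}O_j\cdots e^{(s_2-s_1)G_0}O_1e^{s_1G_0},\qquad F(\omega)=e^{\sum_c\lambda_c}\,Y(\omega).$$
For any function $F$ of $\omega$ and any $S\subseteq\mathcal C$, write $F_S=\mathbb E[F\mid(\omega_c)_{c\in S}]$.

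**Lemma 2.1.** *$F_S$ equals $e^{\sum_{c\in S}\lambda_c}$ times the time-ordered product of the events from $S$, interleaved with the propagator of $G_0+\sum_{c\notin S}G_c$. In particular, $\mathbb EF=X$.*

*Proof.* The Dyson series for $X$ integrates $Y$ over all time-ordered lists of events. With respect to the same measure, the law of $\omega$ has constant density $e^{-\sum_c\lambda_c}$. This proves the case $S=\emptyset$. In general, apply this case to the histories outside $S$, on each interval between consecutive events from $S$. The restrictions of a Poisson process to disjoint intervals are independent. ∎

Now draw $k$ independent copies $\omega_c^1,\dots,\omega_c^k$ of each history. For $z\in[k]^{\mathcal C}$, let $\omega^z=(\omega_c^{z_c})_c$.

**Lemma 2.2.** *Let $F$ be a bounded function of $\omega$ with values in a Hilbert space, and suppose $\|F_S\|\le\xi^{|S|}$ for all $S$. Then $\hat F=k^{-|\mathcal C|}\sum_zF(\omega^z)$ has mean $\mathbb EF$, and*
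$$\mathbb E\|\hat F\|^2\le(1+\xi^2/k)^{|\mathcal C|}.$$

*Proof.* Suppose $z$ and $z'$ agree exactly on $S$. Conditioning on the shared histories gives $\mathbb E\langle F(\omega^z),F(\omega^{z'})\rangle=\mathbb E\|F_S\|^2$. The fraction of such pairs is at most $k^{-|S|}$. Sum over $S$. ∎

We also need a version in operator norm that allows us to discard unlikely histories.

**Lemma 2.3.** *Let $F$ be a bounded function of $\omega$ with values in the $D\times D$ matrices, and suppose $\|F_S\|\le\xi^{|S|}$ for all $S$. Declare some values of each $\omega_c$ to be good, so that each $\omega_c$ is good with probability at least $1-\eta$. Let $\hat F=k^{-|\mathcal C|}\sum_zF(\omega^z)$, summed only over those $z$ for which every $\omega_c^{z_c}$ is good. Then*
$$\big(\mathbb E\|\hat F-\mathbb EF\|^2\big)^{1/2}\le(1+\xi\delta)^{|\mathcal C|}-1,\qquad\delta=C\sqrt{\frac{\log 2D}{k}}+\sqrt\eta,$$
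*where $C$ is universal.*

*Proof.* For a matrix-valued function $f$ of $\omega_c$, define
$$\mathcal D_cf=\frac1k\sum_{j=1}^k(\mathbf 1_{\rm good}f)(\omega_c^j)-\mathbb E_cf.$$
This is a centered empirical mean minus $\mathbb E_c[\mathbf 1_{\rm bad}f]$. Bound the first part by symmetrization and Fact A.2, and the second by Cauchy–Schwarz. The result is
$$\mathbb E\|\mathcal D_cf\|^2\le\delta^2\,\mathbb E_c\|f\|^2.$$
Operations on different histories commute, so
$$\hat F=\prod_c(\mathbb E_c+\mathcal D_c)F=\sum_S\Big(\prod_{c\in S}\mathcal D_c\Big)F_S.$$
Apply the previous inequality to one $c\in S$ at a time, conditioning on all other variables. The term indexed by $S$ then has root-mean-square norm at most $(\xi\delta)^{|S|}$. The empty set contributes $\mathbb EF$, and the triangle inequality handles the rest. ∎

## 3 Approximations of dynamics and thermal states

Let $H=\sum_xh_x+\sum_{e\in E}h_e$ have Hermitian terms, with arbitrary on-site terms $h_x$. We say that $H$ has *strength* $J$ if each edge term can be written as
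$$h_e=\sum_ac_{e,a}\,A_{e,a}\otimes B_{e,a},\qquad c_{e,a}\ge0,\quad\sum_ac_{e,a}\le J,\quad\|A_{e,a}\|,\|B_{e,a}\|\le1.$$
For local dimension $q$, expanding in Weyl operators shows that $J=q^2\max_e\|h_e\|$ works.

**Theorem 3.1.** *Let $H$ have strength $J$, and let $\tau>0$. Let $\rho$ be either the Gibbs state at inverse temperature $\tau$, or a pure product state evolved under $H$ for time $\tau$. For every $k$ there is a mixture $\sigma$ of normalized PEPS of bond dimension $k$ such that*
$$\rho\preceq e^{\delta}\sigma\quad\text{and}\quad T(\rho,\sigma)\le\delta,\qquad\text{where }\delta=\frac{me^{2J\tau}}k.$$

In the language of [HLW25], the first inequality bounds the robustness by $e^\delta-1$.

*Proof.* The first inequality implies the second, because it lets us write $\sigma=e^{-\delta}\rho+(1-e^{-\delta})\rho'$ for some state $\rho'$.

*Real time.* In (2), take $\mathcal C=E$ and $G_0=-i\tau\sum_xh_x$. Give label $a$ the mass $\tau c_{e,a}$ and the operator $-iA_{e,a}\otimes B_{e,a}$. Then $X=e^{-i\tau H}$. The operator $Y(\omega)$ is a tensor product over sites, and its factor at $x$ depends only on the histories of the edges at $x$. Hence the average $\hat F$ of Lemma 2.2 is a PEPO of bond dimension $k$.

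Let $v_0$ be the initial state, $v=Xv_0$ and $\hat u=\hat Fv_0$. The propagators in Lemma 2.1 are unitary, so $\|F_Sv_0\|\le e^{J\tau|S|}$. Lemma 2.2 gives $\mathbb E\hat u=v$ and $\mathbb E\|\hat u\|^2\le e^\delta$. Since $\mathbb E\,\hat u\hat u^\dagger\succeq vv^\dagger$, we can take $\sigma=\mathbb E\,\hat u\hat u^\dagger/\mathbb E\|\hat u\|^2$.

*Imaginary time.* Take $G_0=-\frac\tau2\sum_xh_x$, masses $\frac\tau2c_{e,a}$ and operators $-A_{e,a}\otimes B_{e,a}$. Then $X=e^{-\tau H/2}$, and $\hat F$ is again a PEPO of bond dimension $k$. Put $H_S=H-\sum_{e\in S}h_e$, $Z_S=\operatorname{tr}e^{-\tau H_S}$ and $Z=Z_\emptyset$. By Lemma 2.1, $F_S$ is a scalar of size at most $e^{J\tau|S|/2}$ times
$$e^{-t_jH_S}O_j\cdots O_1e^{-t_0H_S},\qquad\sum_it_i=\tau/2.$$
We have $\|e^{-t_iH_S}\|_{\tau/t_i}=Z_S^{t_i/\tau}$, so Hölder's inequality bounds the Hilbert–Schmidt norm of this product by $Z_S^{1/2}$. Weyl's inequality gives $Z_S\le e^{J\tau|S|}Z$. Thus $\|F_S\|_2\le Z^{1/2}e^{J\tau|S|}$, and Lemma 2.2 yields $\mathbb E\|\hat F\|_2^2\le e^\delta Z$.

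As before, $\mathbb E\hat F\hat F^\dagger\succeq XX^\dagger=Z\rho$. Moreover $\hat F\hat F^\dagger=\sum_y(\hat Fe_y)(\hat Fe_y)^\dagger$, and each $\hat Fe_y$ is a PEPS of bond dimension $k$. Take $\sigma=\mathbb E\hat F\hat F^\dagger/\mathbb E\|\hat F\|_2^2$. ∎

**Corollary 3.2.** *Let $H$ have strength $J$, a unique ground state $v$ of energy $0$, and gap at least $\Delta$. Suppose that for some $\kappa\ge0$ and every integer $j\ge1$, at most $N^{\kappa j}$ eigenvalues lie in $[j\Delta,(j+1)\Delta)$. For every $\varepsilon\in(0,1]$ there is a normalized PEPS $w$ with $T(v,w)\le\varepsilon$ and bond dimension*
$$\Big\lceil\frac{2m}{\varepsilon^2}\Big(\frac{4N^\kappa}{\varepsilon^2}\Big)^{2J/\Delta}\Big\rceil.$$

*Proof.* Choose $\tau$ with $e^{\tau\Delta}=4N^\kappa/\varepsilon^2$. Then $Z\le1+\sum_{j\ge1}(\varepsilon^2/4)^j\le1+\varepsilon^2/2$. Theorem 3.1 applies with $\delta\le\varepsilon^2/2$, so $\langle v,\sigma v\rangle\ge e^{-\delta}/Z\ge1-\varepsilon^2$. Some PEPS in the mixture has at least this squared overlap with $v$. ∎

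## 4 Approximations along gapped paths

Let $\Lambda$ be the box $[n]^d$ or the torus $\mathbb Z_n^d$, where $n\ge2$, with a copy of $\mathbb C^q$ at each site.

**Definition 4.1 (Gapped path).** A *gapped path* of range $r_0\ge1$ and gap $\Delta>0$ is a family $H(s)=\sum_xh_x(s)$, for $s\in[0,1]$, with two properties.

1. Each $h_x(s)$ is Hermitian, supported in $B(x,r_0)$ and continuously differentiable, with $\|h_x(s)\|,\|h_x'(s)\|\le1$.
2. For some $g$ independent of $s$, the $g$ lowest eigenvalues of $H(s)$ lie at least $\Delta$ below all the others.

We write $P(s)$ for the spectral projector onto these $g$ eigenvalues.

**Theorem 4.2.** *Fix $d\ge2$, $q$, $r_0$ and $\Delta$. There is a constant $C$ such that the following holds for every gapped path and every $\varepsilon$ with $\exp(-n^{1/(3d+5)})\le\varepsilon\le1$. There are a unitary $U$ and a PEPO $\hat U$ of bond dimension at most $(N/\varepsilon)^C$ with*
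$$UP(0)U^\dagger=P(1),\qquad\|U-\hat U\|\le\varepsilon.$$

**Corollary 4.3.** *In the setting of Theorem 4.2, suppose every unit vector in the range of $P(0)$ is within $\varepsilon$ of a PEPS of bond dimension $k_0$. Then every unit vector in the range of $P(1)$ is within $3\varepsilon$ of a PEPS of bond dimension $k_0(N/\varepsilon)^C$. If the lattice has two layers and this range contains a product $u\otimes u'$ of unit vectors, the same conclusion holds for $u$.*

*Proof.* Given a unit vector $v$ in the range of $P(1)$, choose a PEPS $w_0$ within $\varepsilon$ of $U^\dagger v$. Then $\|w_0\|\le2$, so $w=\hat Uw_0$ is within $3\varepsilon$ of $v$.

If $v=u\otimes u'$, expand $w=\sum_yw_y\otimes e_y$ in the product basis of the second layer. Each $w_y$ is a PEPS of the same bond dimension, and
$$\sum_y\|w_y-u'_yu\|^2\le9\varepsilon^2\sum_y|u'_y|^2.$$
Hence $\|w_y/u'_y-u\|\le3\varepsilon$ for some $y$ with $u'_y\ne0$. ∎

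The rest of this section proves Theorem 4.2. Constants, including those in $O(\cdot)$, depend only on $d,q,r_0,\Delta$, and $C$ may change from line to line. We may assume that $n$ exceeds any such constant, because for bounded $n$ every operator has bounded bond dimension. Set
$$L=\lceil2\ln(N/\varepsilon)\rceil,\qquad r_1=\lfloor L^{1/(d(d+2))}\rfloor,\qquad b=r_1^{d+2},\qquad\ell=L^{3d+4},$$
and let $p=d(d+2)\big(d(3d+4)+1\big)$. Then $L$ and $r_1$ also exceed any constant, and
$$b^2\le b^d\le L,\qquad20\ell\le n,\qquad\ell^dr_1^{-p}\le C/L.\tag{3}$$
It suffices to achieve bond dimension $e^{O(L)}$ and error $O(Ne^{-L})$.

### 4.1 A generator with two kinds of decay

A *circuit* on $B\subseteq\Lambda$ is a product of *gates*, which are arbitrary linear operators on $O(L)$ qudits each. These qudits may be sites of $B$ or ancillas. Each ancilla starts in $e_1$ and is finally contracted with $e_1^\dagger$, and we count both of these steps as gates. The *size* is the number of gates. Gates need not be unitary or geometrically local.

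A linear combination of $j$ circuits of total size $t$ is a circuit of size $O(j+t)$. To see this, add one control ancilla for each summand. A chain of two-qudit gates prepares the superposition of one-hot strings with the desired coefficients. Condition the gates of each summand on its control, apart from ancilla preparations and contractions. Finally, map both values of each control to $e_1$. This adds one qudit to each gate, and we will nest the construction only three times.

**Lemma 4.4.** *There are a unitary $U$ with $UP(0)U^\dagger=P(1)$, a measure $\nu$ on labels $a$ with radii $1\le r(a)\le CL$, and Hermitian operators $O_x(s,a)$, continuous in $s$, with these properties.*

1. *$O_x(s,a)$ has norm at most one, and is a circuit of size $O(L^{3d+2})$ on $B(x,r(a))$.*
2. *For a constant $\gamma>0$, we have $\int r(a)^pe^{\gamma r(a)^2/L}\,\nu(da)\le C$.*
3. *Let $K_1(s)=\sum_x\int O_x(s,a)\,\nu(da)$, and let $U_1'=iK_1U_1$ with $U_1(0)=I$. Then $\|U-U_1(1)\|\le CNe^{-L}$.*

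*Proof.* Write $\operatorname{sinc}u=\sin(u)/u$, and let $f$ be the probability density proportional to
$$\operatorname{sinc}\Big(\frac{\Delta t}{4p}\Big)^{2p}\operatorname{sinc}\Big(\frac{\Delta t}{4L}\Big)^{2L}.$$
Each factor has Fourier transform supported in $[-\Delta/2,\Delta/2]$. Hence $\int f(t)e^{i\theta t}dt=0$ for $|\theta|\ge\Delta$. Put $W(t)=\operatorname{sgn}(t)\int_{|t|}^\infty f$. Integration by parts gives $\int W(t)e^{i\theta t}dt=i/\theta$ for $|\theta|\ge\Delta$. Define the Hermitian operator
$$K(s)=\int W(t)\,e^{itH(s)}H'(s)e^{-itH(s)}\,dt.$$

Let $u$ be an eigenvector of $H(s)$ in the range of $P(s)$, and $w$ an eigenvector in its kernel, with energies $E_u$ and $E_w$. First-order perturbation theory gives
$$\langle w,P'u\rangle=\frac{\langle w,H'u\rangle}{E_u-E_w}=\langle w,i[K,P]u\rangle.$$
Both $P'$ and $i[K,P]$ are Hermitian and block off-diagonal, so they are equal. The evolution $U$ generated by $iK$ over $[0,1]$ therefore satisfies $UP(0)U^\dagger=P(1)$.

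Next we bound $W$. The second factor defining $f$ is at least $1-\Delta^2t^2/48$, so the normalizing integral is bounded below uniformly in $L$. Also, $|\operatorname{sinc}u|\le e^{-u^2/6}$ for $|u|\le\pi$, and $|\operatorname{sinc}u|\le1/\pi$ otherwise. It follows that
$$|W(t)|\le C(1+|t|)^{1-2p}\exp\Big(-\min\Big\{\frac{\Delta^2t^2}{48L},\,2L\Big\}\Big).\tag{4}$$
Let $t_*=7L/\Delta$. For $|t|\le t_*$ the first entry attains the minimum, while $\int_{|t|>t_*}|W|\le Ce^{-L}$.

Our labels are the pairs $a=(t,j)$ with $|t|\le t_*$ and $j\in\{0,\dots,L\}$. By Fact A.1(c), we can choose radii $r(t,j)=\lceil C(1+|t|+j)\rceil\ge r_0$ with the following property. If $H_B$ is the sum of the terms inside $B=B(x,r(t,j))$, then replacing $H$ by $H_B$ changes $e^{itH}h_x'e^{-itH}$ by at most $Ce^{-j}$.

Since $\|tH_B\|=O(L^{d+1})$, a Taylor polynomial $Q$ of fixed degree $O(L^{d+1})$ approximates $e^{itH_B}$ to within $e^{-L}$. The operator $H_B$ is a circuit of size $O(L^d)$, so $Q$ is a circuit of size $O(L^{3d+2})$. Set $A_j=Qh_x'Q^\dagger$ and $A_{-1}=0$. Because $j\le L$, the operator $A_j$ is within $Ce^{-j}$ of $e^{itH}h_x'e^{-itH}$. Thus $\|A_j-A_{j-1}\|\le C_0e^{-j}$ for a constant $C_0$. Define
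$$O_x(s,(t,j))=\operatorname{sgn}(t)\,\frac{A_j-A_{j-1}}{C_0e^{-j}},\qquad\nu(dt,j)=C_0e^{-j}|W(t)|\,dt.$$

Property 1 holds by construction. The sum over $j$ telescopes, which gives $\|K-K_1\|\le CNe^{-L}$ and hence property 3. For property 2, note that $r^2/L\le C(1+t^2/L+j)$, again because $j\le L$. For small enough $\gamma$ we then have $e^{\gamma r^2/L}\le Ce^{\Delta^2t^2/(48L)}e^{j/2}$. By (4), the integral is at most
$$C\sum_j(1+j)^pe^{-j/2}\int(1+|t|)^{1-p}\,dt\le C.\qquad∎$$

### 4.2 Removing the short-range part

Let $g_x(s)=\int_{r(a)\le r_1}O_x(s,a)\,\nu(da)$. This operator is Hermitian, has norm at most $C$, and is supported in $B(x,r_1)$. Put $b'=3^{d+1}b$.

**Lemma 4.5.** *There are unitaries $V(s)$, with $V(0)=I$, such that the following hold.*

1. *$V(s)$ is a product of $3^d$ layers, each a tensor product of unitaries on disjoint boxes of side at most $3b$.*
2. *$V'=i\sum_x(g_x+\zeta_x)V$, where $\zeta_x(s)$ is Hermitian, supported in $B(x,b')$, and of norm at most $e^{-r_1}$.*

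*Proof.* Partition each axis into intervals of length between $b$ and $2b$. Color the intervals with three colors so that adjacent ones differ. This partitions $\Lambda$ into boxes of $3^d$ colors, and distinct boxes of the same color are more than $b$ apart.

Let $\mathcal E_x$ be the normalized partial trace over the complement of $B(x,b/3)$. Starting from $V_0=I$, define, for each site $x$ of color $j$,
$$\tilde g_x=\mathcal E_x\big(V_{j-1}^\dagger g_xV_{j-1}\big),\qquad\zeta_x=V_{j-1}\tilde g_xV_{j-1}^\dagger-g_x.$$
Let $\tilde V_j$ be the evolution generated by $i\sum\tilde g_x$, summed over the sites of color $j$. Set $V_j=V_{j-1}\tilde V_j$ and $V=V_{3^d}$.

The $b/3$-neighborhoods of the boxes of one color are disjoint. This gives property 1 and the support of $\zeta_x$. By the product rule, $V_j$ is generated by $i\sum(g_x+\zeta_x)$, summed over the sites of color at most $j$.

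It remains to bound the norms. Let $\eta_j$ be the largest value of $\|\zeta_x(s)\|$ over all $s$ and all sites of color at most $j$, with $\eta_0=0$. Fix $s$ and a site $x$ of color $j$. Let $Q(s,u)$ be the propagator of $i\sum g_y$, summed over the sites of color less than $j$, and put $A(u)=Q(s,u)^\dagger g_x(s)Q(s,u)$. Differentiating $V_{j-1}(u)^\dagger A(u)V_{j-1}(u)$ in $u$ gives
$$\big\|V_{j-1}(s)^\dagger g_x(s)V_{j-1}(s)-A(0)\big\|\le\int_0^s\sum_{y\text{ of color}<j}\|[A(u),\zeta_y(u)]\|\,du.\tag{5}$$

Fact A.1 applies to $A(u)$ with the bound $C\exp(Cr_1^d-R/(2r_1))$. For $R\ge b/3$ this is at most $Ce^{-R/(4r_1)}$. The sites $y$ within distance $2b'$ of $x$ contribute at most $Cb^d\eta_{j-1}$ to (5). A site at distance $D>2b'$ contributes at most $C\eta_{j-1}e^{-D/(12r_1)}$, and these contributions sum to at most $Cr_1^d\eta_{j-1}$.

Since $\|\zeta_x\|=\|(\mathrm{id}-\mathcal E_x)(V_{j-1}^\dagger g_xV_{j-1})\|$, applying Fact A.1(b) to $A(0)$ now gives
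$$\eta_j\le Cb^d\eta_{j-1}+Ce^{-r_1^{d+1}/12}.$$
There are only $3^d$ steps, and $b$ is polynomial in $r_1$. Hence $\eta_{3^d}\le e^{-r_1}$. ∎

Since $b^d\le L$, the unitary $V(1)$ is a PEPO of bond dimension $e^{O(L)}$.

### 4.3 Sampling the remaining events

The operator $X(s)=V(s)^\dagger U_1(s)$ satisfies
$$X'=\sum_x\Big(\int_{r(a)>r_1}iV^\dagger O_x(s,a)V\,\nu(da)-iV^\dagger\zeta_xV\Big)X.\tag{6}$$
We regard the generator as a sum of events rooted at the sites $x$. They are of two kinds.

- Each label $a$ with $r(a)>r_1$ keeps its measure. It has operator $iV^\dagger O_x(s,a)V$ and radius $R(a)=r(a)+b'$.
- One extra label has mass $e^{-r_1}$, operator $-ie^{r_1}V^\dagger\zeta_xV$ and radius $2b'$.

Every event operator is anti-Hermitian and has norm at most one. It is also a circuit of size $O(L^{3d+2})$ on the ball of its radius around $x$. For the first kind, all block unitaries cancel except the $O(L^d)$ in the light cone, and each of those is a gate. An event of the second kind is a single gate.

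Let $\nu'$ be this measure on labels, and give each event the *weight* $\mathrm w=1+R^2/L$. Since $b'^2\le CL$, Lemma 4.4 implies
$$\int e^{\gamma\mathrm w/2}\,d\nu'\le Cr_1^{-p}.$$

Partition each axis into intervals of length between $\ell$ and $2\ell$, and call the resulting boxes *cells*. Let $\mathcal C$ be the set of cells. For $c\in\mathcal C$, let $\nu_c$ consist of one copy of $\nu'$ for each $x\in c$. Then (6) has the form (2) with $G_0=0$. By (3),
$$\lambda_c\le\int e^{\gamma\mathrm w/2}\,d\nu_c\le C/L\le1.$$

Call a history $\omega_c$ *good* if its events have total weight at most $4L/\gamma$. The exponential formula for Poisson processes gives
$$\mathbb E\exp\Big(\frac\gamma2\sum\mathrm w\Big)=\exp\int(e^{\gamma\mathrm w/2}-1)\,d\nu_c\le e.$$
By Markov's inequality, $\omega_c$ is good with probability at least $1-e^{1-2L}$.

A good history has $O(L)$ events, and their radii satisfy $\sum R^2=O(L^2)$. We draw two conclusions.

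- **(G1)** Its events contain $O(L^{3d+3})$ gates in total, which is at most $\ell$.
- **(G2)** Its events act on at most $\sum(2R+1)^d\le C(\sum R^2)^{d/2}=O(L^d)$ sites. Here we use $d\ge2$.

All propagators in Lemma 2.1 are unitary, so $\|F_S\|\le e^{|S|}$. Apply Lemma 2.3 with $D=q^N$ and $k=\lceil Ne^{2L}\rceil$, so that $\delta\le Ce^{-L}$. There are at most $N$ cells. We can therefore fix the samples, with all event times distinct, so that
$$\|\hat F-X(1)\|\le CNe^{-L}.\tag{7}$$

### 4.4 Routing

We still have to write $\hat F$ as a PEPO. The next lemma tells us in which direction the wires should leave each site.

**Lemma 4.6.** *Let $M$ be a positive integer, and let $\Gamma\subset\mathbb Z^d$ have at most $M^d$ points. One can assign an axis direction to each point of $\Gamma$ so that every axis-parallel line contains at most $M$ points assigned to its direction.*

*Proof.* Suppose every axis-parallel line that meets a nonempty set meets it in more than $M$ points. Then the set has at least $(M+1)^d$ points. Indeed, it meets at least $M+1$ parallel coordinate hyperplanes, and we can induct on $d$ within each one.

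So if $\Gamma$ is nonempty, some line contains between $1$ and $M$ of its points. Assign those points the direction of that line, delete them, and repeat. No line is chosen twice. ∎

**Lemma 4.7.** *Suppose all the histories in $\omega$ are good and all event times are distinct. Then $Y(\omega)$ is a PEPO of bond dimension $e^{O(L)}$. Its tensor at a site depends only on the histories of cells within distance $O(\ell)$ of that site.*

*Proof.* The product $Y(\omega)$ is a circuit, which we view as a tensor network with wires of dimension $q$. An *internal* wire joins two gates that act consecutively on the same site or ancilla. An *external* wire joins the physical input or output of a site to the first or last gate acting on it. Sites on which no gate acts carry the identity. Events have radius $O(L)<\ell$, so each event acts only within its own cell and the adjacent ones.

*Placing the gates.* Number the gates of $\omega_c$ by $j=0,1,\dots$, in order of application. Put gate $j$ at $o_c+(j,\dots,j)$, where $o_c$ is the lowest corner of $c$. The gates fit by (G1). No two gates of a cell agree in any coordinate, and every wire now has its endpoints within distance $O(\ell)$.

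Say that a lattice edge in direction $i$ is *aligned* with a gate if the gate is within distance $O(\ell)$ and agrees with the edge in some coordinate other than $i$. Each edge is aligned with $O(1)$ gates, since there are $O(1)$ nearby cells and each contributes at most $d-1$. These gates have $O(L)$ wires in total.

*Internal wires.* Route each internal wire by correcting its coordinates one at a time, taking the short way around on a torus. Along a segment in direction $i$, every other coordinate equals that of one of the two endpoints. Since $d\ge2$, each edge of the path is aligned with an endpoint. Hence each edge carries $O(L)$ internal wires.

*External wires.* Let $\Gamma_c$ be the set of sites of $c$ on which some gate acts. By (G2), applied to $c$ and its neighbors, $|\Gamma_c|\le M^d$ for some $M=O(L)$. Apply Lemma 4.6 to each $\Gamma_c$, breaking ties by a fixed rule. Route an external wire from its site by correcting the assigned coordinate first, and then the others.

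Only $O(1)$ cells send first segments through a given edge, and each sends at most $2M$. On all later segments, the assigned coordinate already equals that of the gate, so the edges are aligned with that gate. Hence each edge carries $O(L)$ external wires.

*The tensors.* Give every edge the same number $O(L)$ of slots of dimension $q$. Fill them with the wires in a fixed order, and pin the unused slots to $e_1$. The tensor at a site consists of the gate placed there, if any, together with the wires that pass through or end there. These tensors contract to $Y(\omega)$. Every choice affecting a site was determined by the histories within distance $O(\ell)$. ∎

*Proof of Theorem 4.2.* Up to a scalar, $\hat F$ is the sum of $Y(\omega^z)$ over those $z\in[k]^{\mathcal C}$ for which every $\omega_c^{z_c}$ is good. By Lemma 4.7, the index $z_c$ affects only the tensors in a connected neighborhood of $c$ of diameter $O(\ell)$.

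Choose a spanning tree of this neighborhood, and put an extra bond of dimension $k$ on each of its edges. Require the values on these bonds to agree at every site and to name a good sample. Contracting the extra bonds then performs the sum over $z_c$. Each lattice edge lies in $O(1)$ of the trees. So $\hat F$ is a PEPO of bond dimension $k^{O(1)}e^{O(L)}=e^{O(L)}$.

Set $\hat U=V(1)\hat F$. Its bond dimension is $e^{O(L)}\le(N/\varepsilon)^C$. By Lemma 4.4 and (7),
$$\|U-\hat U\|\le\|U-U_1(1)\|+\|X(1)-\hat F\|\le CNe^{-L}\le\varepsilon.\qquad∎$$

## 5 Examples

**Commuting-projector phases.** Let $H(0)$ be a frustration-free sum of commuting finite-range projectors, with a ground space of dimension $g$. Then $P(0)$ is a PEPO of bounded bond dimension. Its range is spanned by $g$ of its columns, so every ground state is a PEPS of bond dimension $O(g)$.

If $g\le\mathrm{poly}(N)$, Corollary 4.3 gives polynomial PEPS, at inverse-polynomial error, for all ground states along any gapped path from $H(0)$. This covers the trivial phase, and the phase of the toric code in three dimensions.

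**Invertible states.** Suppose $u\otimes u'$ is connected to a product ground state by a gapped path, for some state $u'$ on a second layer. The last part of Corollary 4.3 gives a polynomial PEPS for $u$. We do not need the phase of $u$ itself to contain any exact PEPS of bounded bond dimension.

**Optimality of the quadratic advantage.** Take $m$ disjoint edges, each carrying the example of Section 1.1, so that $J=\tau=1$. A PEPS on this graph is a product over edges. By (1), its squared overlap with the target is at most $e^{-m/(16k)}$.

Every mixture therefore has trace distance at least $1-e^{-m/(16k)}$, and every single PEPS has trace distance at least $(1-e^{-m/(16k)})^{1/2}$. So a guarantee of error $\varepsilon\le1/2$ for all local dimensions requires $k=\Omega(m/\varepsilon)$ for mixtures, which matches Theorem 3.1. For a single PEPS it requires $k=\Omega(m/\varepsilon^2)$.

## A Background material

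**Fact A.1 (Lieb–Robinson bounds [LR72, BHV06, NSY19]).** *On a box or torus, let $Q$ be the propagator, over a time interval of length $t$, of a Hamiltonian $\sum_yg_y(s)$. Suppose $g_y(s)$ is continuous, supported in $B(y,r)$ with $r\ge1$, and of norm at most $J$. Let $A$ be supported in $B(x,r)$, let $R\ge r$, and put*
$$\theta=4\|A\|\exp\big(C_dJr^dt-R/(2r)\big),$$
*where $C_d$ depends only on $d$.*

*(a) If $A'$ is supported outside $B(x,R)$, then $\|[Q^\dagger AQ,A']\|\le\theta\|A'\|$.*

*(b) The normalized partial trace over the complement of $B(x,R)$ changes $Q^\dagger AQ$ by at most $\theta$.*

*(c) Keeping only the terms with $B(y,r)\subseteq B(x,R)$ changes $Q^\dagger AQ$ by at most $C\|A\|e^{Ct-R/C}$, where $C$ depends only on $d,r,J$.*

We need the explicit dependence on $r$ in (a), so we recall its source. The usual iteration bounds the commutator by
$$2\|A\|\|A'\|\sum_{j\ge(R-r)/(2r)}\frac{(2Jt(4r+1)^d)^j}{j!},$$
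and $\sum_{j\ge j_0}u^j/j!\le e^{eu-j_0}$. Part (b) follows by averaging (a) over unitaries $A'$. Part (c) follows from (a) and Duhamel's formula.

**Fact A.2 (Type 2 inequality [TJ74]).** *There is a universal constant $C$ such that, for any $D\times D$ matrices $A_j$ and independent uniform signs $\epsilon_j$,*
$$\mathbb E\Big\|\sum_j\epsilon_jA_j\Big\|^2\le C\log(2D)\sum_j\|A_j\|^2.$$
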